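# Strong Optimal Controls for the Exact Equation of Radiative Transfer: Existence, Lambert's Law, and Sharp Rates of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steady conductive-convective-radiative heat transfer in a gray medium filling a bounded Lipschitz domain is controlled by the emissivity of the wall. A control is strong optimal if it minimizes, or maximizes, the temperature and the radiation at all points at once. Such controls were known to exist in the diffusion approximation, in the steady case for controls bounded away from zero. Here they are shown to exist, and are characterized, for the exact transfer equation with Lambertian reflection. Perfect mirrors are admitted in both models. For every other conservative reflection law that preserves isotropic radiation, existence fails in an optically thin half-ball. The controls are computed by policy iteration. In the diffusion model, and in the exact model with a $C^{1,1/2}$ boundary, its error reduction factors are square summable, so that the error after $k$ steps is at most $(C/k)^{k/2}$. Both statements are sharp if the control bounds are uniformly apart and, in the exact model, scattering is uniformly positive. For the exact model in a cube, convergence may be only geometric.

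**Keywords:** Complex heat transfer, radiative transfer equation, diffusion approximation, strong optimal controls, reflection law, policy iteration.

## 1 Introduction

At high temperatures, the heating or cooling of a semitransparent medium depends strongly on the coating of its walls. The radiation obeys the integro-differential radiative transfer equation (RTE), which is often replaced by its diffusion ($P_1$) approximation [1]. Unique solvability of the steady diffusion model is proved in [2]. Amosov [3] proved solvability and comparison theorems for heat conduction coupled with the exact RTE in systems of semitransparent bodies.

Control of the diffusion model by the reflection properties of the wall was studied in [4]. Chebotarev, Kovtanyuk, Botkin, and Hoffmann [5] then discovered that one control can be optimal for all monotone objective functionals, and called it strong optimal. Their main result, Theorem 5 of [5], gives existence of such a control and its uniqueness outside the zero set of the switching function. It assumes that the control and the heat transfer coefficient are bounded away from zero, and it is proved by a monotone iteration for which no rate is given. Grenkin and Chebotarev [6] treated the time-dependent diffusion model. The paper [5] ends by asking for other problems with strong optimal controls. We know of no such result for the exact RTE.

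In the present work, the theorem of [5] is improved in three ways.

First, it is extended to the exact RTE for a gray medium with diffusely reflecting walls. In both models, the control may vanish, and the heat transfer coefficient may vanish on a part of the wall (Theorem 2). The distance from any state to the optimal one is estimated by a computable residual (Corollary 1).

Second, the range of validity is determined. Among conservative reflection laws preserving isotropic radiation, Lambert's law is the only one for which a direction-independent strong optimal emissivity exists for all data (Theorems 2 and 3).

Third, the convergence rates of an algorithm for these controls are found (Theorems 4 and 5). In the diffusion model, and in the exact model with a $C^{1,1/2}$ boundary, the quotients of successive errors are square summable. No better decay holds for all wall temperatures, provided that the control bounds are uniformly apart and, in the exact model, scattering is uniformly positive.

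The switching rule is that of [5]. The use of a Bellman equation and the algorithm itself come from Howard's dynamic programming [7]. Superlinear convergence of this algorithm in function spaces is known for other equations (see e.g. [8]), and orders of convergence for the related semismooth Newton method are known under conditions on the measure of the nearly degenerate set [9]. No condition of that kind is used here.

## 2 Problem setting

Let $\Omega\subset\mathbb R^3$ be a bounded domain with boundary $\Gamma$ and outward normal $n$. The normalized temperature $\theta$ satisfies
$$-a\Delta\theta+\mathbf v\cdot\nabla\theta+b\kappa_a(\theta^4-\varphi)=0\ \text{ in }\Omega,\qquad a\partial_n\theta+\beta(\theta-\theta_b)=0\ \text{ on }\Gamma. \tag{1}$$
Here $\varphi$ is the mean radiation intensity, $\mathbf v$ the velocity, $\kappa_a$ the absorption coefficient, $\beta$ the heat transfer coefficient, and $\theta_b$ the external temperature. Put $g=\theta_b^4$. Two models of radiation are considered.

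**Model T (exact transfer).** Let $S$ be the unit sphere, with the measure $d\omega$ normalized to total mass one. Let $\kappa_s$ be the scattering coefficient, $P$ the phase function, and $\kappa=\kappa_a+\kappa_s$. The intensity $I(x,\omega)$ satisfies
$$\omega\cdot\nabla I+\kappa I=Q:=\kappa_s\int_SP(\omega,\omega')I(x,\omega')\,d\omega'+\kappa_a\theta^4,\qquad \varphi=\int_SI\,d\omega, \tag{2}$$
$$I=ug+(1-u)h\ \text{ if }\omega\cdot n<0,\qquad h=4\int_{\omega\cdot n>0}I\,\omega\cdot n\,d\omega\quad\text{on }\Gamma. \tag{3}$$
The control $u(x)\in[0,1]$ is the emissivity, and $h$ is the irradiation of the wall.

**Model D (diffusion, as in [5]).** Here
$$-\alpha\Delta\varphi+\kappa_a(\varphi-\theta^4)=0\ \text{ in }\Omega,\qquad \alpha\partial_n\varphi+u(\varphi-g)=0\ \text{ on }\Gamma, \tag{4}$$
and we put $h=\varphi|_\Gamma$.

The state is $y=(\theta,I)$ in Model T and $y=(\theta,\varphi)$ in Model D. The problem is to find a control between given bounds $u_-$ and $u_+$ whose state is the least, or the greatest, at almost every point.

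## 3 Problem formalization

The following conditions are assumed throughout.

(i) $\Omega$ is a bounded Lipschitz domain; $a,b,\alpha,\kappa_a>0$ and $\kappa_s\ge0$ are constants; $P\geq 0$ is bounded, measurable, and symmetric, with $\int_SP\,d\omega'=1$.

(ii) $\mathbf v\in H^1(\Omega)^3$, $\operatorname{div}\mathbf v=0$, $\beta\in L^\infty(\Gamma)$, $\beta\ge0$, $\beta\not\equiv0$, and $\beta+\mathbf v\cdot n\ge0$.

(iii) $\theta_b,u_\pm$ are measurable, $0\le\theta_b\le M$, and $0\le u_-\le u_+\le\lambda$. Here $M,\lambda$ are positive constants, and $\lambda=1$ in Model T.

By the *regular case* we mean Model D, or Model T with $\Gamma\in C^{1,1/2}$. Positive constants $c,C$ may depend on the data in (i), (ii) and on $M,\lambda$, but not on $\theta_b$, $u_\pm$, or the control.

Let $V=H^1(\Omega)$, let $(\cdot,\cdot)$ be the inner product of $L^2(\Omega)$, and let $\|\cdot\|_p$ be the $L^p$ norm on the domain of a function. Inequalities are understood almost everywhere. For $f\in L^\infty(\Gamma)$ and $w,\eta\in V$, put
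$$\langle f\rangle=(\|f\|_1\|f\|_\infty)^{1/2},\qquad A(w,\eta)=a(\nabla w,\nabla\eta)+(\mathbf v\cdot\nabla w,\eta)+\int_\Gamma\beta w\eta .$$

**Definition 1.** A solution is a pair $y$ of bounded non-negative functions such that $\theta\in V$ and
$$A(\theta,\eta)=b\kappa_a(\varphi-\theta^4,\eta)+\int_\Gamma\beta\theta_b\eta\quad\forall\eta\in V.$$
In Model D, $\varphi\in V$ solves (4) weakly. In Model T, (2) holds along almost every chord of $\Omega$, and (3) holds for the limits at the ends of chords.

**Definition 2** (see [5]). Let $U_{ad}=\{u\in L^\infty(\Gamma):u_-\le u\le u_+\}$. A control $\hat u\in U_{ad}$ is strong minimizing (resp. maximizing) if $y(\hat u)\le y(u)$ (resp. $y(\hat u)\ge y(u)$) componentwise for all $u\in U_{ad}$.

Such a control is clearly optimal for every monotone functional of the state.

We record some geometric facts for Model T. Let $\tau=\tau(x,\omega)$ be the distance from $x$ to the first boundary point in the direction $-\omega$. By the area formula, for each $\omega$,
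$$\int_\Omega \eta\,dx=\int_{\{x\in\Gamma:\ \omega\cdot n>0\}}\omega\cdot n\int_0^{\tau}\eta(x-t\omega)\,dt\,d\Gamma, \tag{5}$$
and exchanging the ends of chords preserves the measure $|\omega\cdot n|\,d\Gamma$. If the inflow value of $I$ is a function $j(x)$, then (2) means that
$$I(x,\omega)=e^{-\kappa\tau}j(x-\tau\omega)+\int_0^\tau e^{-\kappa t}Q(x-t\omega,\omega)\,dt. \tag{6}$$
Let $\Gamma_x$ and $\Omega_x$ be the parts of $\Gamma$ and $\Omega$ visible from $x$. With $\omega=(x-x')/|x-x'|$, a change of variables gives
$$4\pi\varphi(x)=\int_{\Gamma_x}\frac{e^{-\kappa|x-x'|}|\omega\cdot n(x')|}{|x-x'|^2}\,j(x')\,d\Gamma+\int_{\Omega_x}\frac{e^{-\kappa|x-x'|}}{|x-x'|^2}\,Q(x',\omega)\,dx'. \tag{7}$$
For $x\in\Gamma$, the same formula with the extra factor $4\,\omega\cdot n(x)$ in both integrands gives $4\pi h(x)$. We call it the boundary form of (7).

Each boundary point has a neighborhood, of fixed size, with an associated finite open circular cone $\mathcal C$, of fixed size, such that $x+\mathcal C\subset\Omega$ and $-\xi\cdot n(x)\ge c|\xi|$ for $\xi\in\mathcal C$ and almost all $x\in\Gamma$ in this neighborhood. Hence there is $q\in(0,1)$ with
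$$4\int_{\omega\cdot n>0}e^{-\kappa\tau}\,\omega\cdot n\,d\omega\le q\quad\text{on }\Gamma. \tag{8}$$

**Lemma 1.** *Let $T$ be an order-preserving map of the interval $\{0\le f\le M^4\}$ into itself, in $L^1$ of a finite measure space. Suppose that $\|Tf-T\tilde f\|_1\le(1-\varepsilon)\|f-\tilde f\|_1$ whenever $f\ge\tilde f$, where $\varepsilon>0$. Then $T$ has a unique fixed point $f_*$, and $\|f-f_*\|_1\le\|f-Tf\|_1/\varepsilon$ for all $f$. If $Tf\le f$, then $f_*\le Tf$; likewise with both inequalities reversed. In particular, $f_*$ depends monotonically on $T$.*

*Proof.* As in [10], the inequality $|Tf-T\tilde f|\le T(\max(f,\tilde f))-T(\min(f,\tilde f))$ shows that $T$ is a contraction. If $Tf\le f$, the iterates of $f$ decrease to $f_*$. ∎

We also use Stampacchia's lemma [11, Chapter II, Lemma B.1]. If $m\ge0$ is non-increasing and $(s-t)^pm(s)\le K^pm(t)^l$ for $s>t\ge t_0$, with $p>0$ and $l>1$, then $m$ vanishes at $t_0+2^{l/(l-1)}Km(t_0)^{(l-1)/p}$.

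**Lemma 2.** *For $0\le\varphi\le M^4$, problem (1) has a unique solution $\theta=F(\varphi)$. It satisfies $0\le\theta\le M$ and is non-decreasing in $\varphi$ and $\theta_b$. If $\psi=\varphi-\tilde\varphi\ge0$, $w=F(\varphi)-F(\tilde\varphi)$, and $\sigma=F(\varphi)^4-F(\tilde\varphi)^4$, then*
$$\|w\|_\infty+\|\sigma\|_\infty\le C\|\psi\|_2,\qquad \|\sigma\|_1\le(1-c)\|\psi\|_1 .$$

*Proof.* Let $\chi$ be Lipschitz, with $\chi(0)=0$ and $0\le\chi'\le1$. Put $\Xi(s)=\int_0^s\chi\ge0$, so that $s\chi(s)-\Xi(s)\ge\chi(s)^2/2$. For any $w\in V$, the convective term in $A(w,\chi(w))$ equals $\int_\Gamma\mathbf v\cdot n\,\Xi(w)\ge-\int_\Gamma\beta\,\Xi(w)$. Therefore
$$A(w,\chi(w))\ge a\|\nabla\chi(w)\|_2^2+\tfrac12\int_\Gamma\beta\chi(w)^2\ge c\|\chi(w)\|_V^2. \tag{9}$$
With $|\theta|\theta^3$ in place of $\theta^4$, problem (1) is thus given by a continuous strongly monotone operator on $V$ and is uniquely solvable. The choice $\chi(s)=s^+$ proves monotone dependence on the data. Comparison with the constant solutions $0$ and $M$ gives the bounds.

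The differences satisfy
$$A(w,\eta)=b\kappa_a(\psi-\sigma,\eta),\qquad 0\le\sigma\le4M^3w. \tag{10}$$
Put $m(t)=|\{w>t\}|$ and test with $(w-t)^+$. Since $V\subset L^6$, we get $(s-t)^6m(s)\le C\|\psi\|_2^6\,m(t)^2$. Stampacchia's lemma gives the first estimate.

For the second, divide $w,\sigma,\psi$ by $\|\psi\|_1$, which preserves (10). Let $\gamma=\beta+\mathbf v\cdot n\ge0$, so that $\int_\Gamma\gamma=\int_\Gamma\beta>0$. Testing with $1$ gives
$$b\kappa_a(1-\|\sigma\|_1)=\int_\Gamma\gamma w .$$
It suffices to bound this integral from below when $\|\sigma\|_1\ge1/2$. In that case $\|w\|_1\ge c$. Testing with $\min(w,t)$ gives $m(t)\le Ct^{-3}$, so $\|w\|_2\le C$. These two bounds imply $m(c_0)\ge c_0$ for a constant $c_0>0$.

Now use Moser's test function $1/(w+t)$, $t>0$. For $L=\ln(w+t)$ it yields
$$a\|\nabla L\|_2^2\le(\mathbf v,\nabla L)+\int_\Gamma\beta+4M^3b\kappa_a|\Omega|,$$
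so $\|\nabla L\|_2\le C$. The function $(\ln c_0-L)^+$ vanishes on a set of measure at least $c_0$, and hence is bounded in $V$ by Poincaré's inequality. Thus $\int_\Gamma\gamma L\ge-C$. Jensen's inequality gives $\int_\Gamma\gamma(w+t)\ge c$. Let $t\to0$. ∎

Define $Nf\in V$ by $\alpha(\nabla Nf,\nabla\eta)+\kappa_a(Nf,\eta)=\int_\Gamma f\eta$ for all $\eta\in V$.

**Lemma 3.** *If $0\le f\in L^\infty(\Gamma)$, then*
$$0\le Nf\le C\langle f\rangle,\qquad \int_\Gamma Nf\le C\|f\|_1,\qquad \sup_x\int_\Gamma\frac{f(x')}{|x-x'|}\,d\Gamma\le C\langle f\rangle .$$

*Proof.* The function $z=Nf$ is non-negative by the maximum principle. Let $m(t)$ be the area of $\{x\in\Gamma:z>t\}$, and recall the trace embedding $V\to L^4(\Gamma)$. Testing with $(z-t)^+$ and with $\min(z,t)$ gives, respectively,
$$(s-t)^4m(s)\le C\|f\|_\infty^4m(t)^3,\qquad m(t)^{1/2}\le C\|f\|_1/t .$$
By Stampacchia's lemma, $z\le t+C\|f\|_\infty\|f\|_1/t$ on $\Gamma$, and hence in $\Omega$. Take $t=\langle f\rangle$. The second bound follows from $\int_\Gamma Nf=\int_\Gamma fN1$. The last integral is at most $Cd\|f\|_\infty+\|f\|_1/d$ for every $d>0$; optimize in $d$. ∎

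Let $X=\{j\in L^\infty(\Gamma):0\le j\le M^4\}$. For $j\in X$, consider the auxiliary problem in which the boundary condition for the radiation is replaced by
$$I=j\ \text{ for }\omega\cdot n<0\quad\text{(Model T)},\qquad \alpha\partial_n\varphi+\lambda(\varphi-j)=0\quad\text{(Model D)}. \tag{11}$$

**Lemma 4.** *The auxiliary problem has a unique solution $Y(j)\le(M,M^4)$. It is non-decreasing in $j$ and $\theta_b$, and so is its irradiation $\Lambda j:=h\in X$. Let $f=j-\tilde j\ge0$, and let $\psi$ be the difference of the corresponding mean intensities. Then*
$$c\|f\|_1\le\|\psi\|_1\le C\|f\|_1,\qquad \|\Lambda j-\Lambda\tilde j\|_1\le(1-c)\|f\|_1, \tag{12}$$
$$\|Y(j)-Y(\tilde j)\|_\infty\le C\|f\|_\infty,\qquad \|\Lambda j-\Lambda\tilde j\|_\infty\le q\|f\|_\infty+C\langle f\rangle . \tag{13}$$
*In the regular case, the term $q\|f\|_\infty$ can be omitted.*

*Proof. Solvability.* In Model T, map $I$ to the right-hand side of (6) with $\theta=F(\varphi)$. In Model D, map $\varphi$ to the solution of the linear problem with source $\kappa_aF(\varphi)^4$ and condition (11). These maps preserve the order and the interval $[0,M^4]$, and they are non-decreasing in $j$ and $\theta_b$.

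Both satisfy the contraction condition of Lemma 1, by Lemma 2. Indeed, in Model T the map $I\mapsto Q$ has $L^1$ Lipschitz constant $\kappa-c\kappa_a$ on ordered pairs, and the integral operator in (6) has norm at most $1/\kappa$. In Model D, test the difference of the linear problems with $1$. Changing $j$ by $f$ changes the map by at most $C\|f\|_1$, by (5) or by the same test. Lemma 1 gives solvability, monotonicity, and $\|\psi\|_1\le C\|f\|_1$.

*Integral estimates.* Let $w,\sigma$ be as in Lemma 2. In Model D,
$$\alpha(\nabla\psi,\nabla\eta)+\kappa_a(\psi,\eta)+\lambda\int_\Gamma\psi\eta=\kappa_a(\sigma,\eta)+\lambda\int_\Gamma f\eta . \tag{14}$$
Take $\eta=1$ in Model D, and integrate (2) along chords in Model T. This gives the energy balance
$$\|f\|_1-\|\Lambda j-\Lambda\tilde j\|_1=k_0\kappa_a(\|\psi\|_1-\|\sigma\|_1)\ge c\|\psi\|_1,$$
with $k_0=1/\lambda$ and $k_0=4$, respectively. To finish (12), it remains to prove $\|\psi\|_1\ge c\|f\|_1$.

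In Model T, keep only the first term of (6). Then (5) and (8) give $\|\psi\|_1\ge(1-q)\|f\|_1/(4\kappa)$. In Model D, put $z=N1$ and $\zeta=e^{-\lambda z}$, so that $c\le\zeta\le1$. We have
$$\alpha(\nabla\psi,\nabla\zeta)\le-\lambda\alpha(\nabla z,\nabla(\zeta\psi))=\lambda\kappa_a(z,\zeta\psi)-\lambda\int_\Gamma\zeta\psi .$$
Thus (14) with $\eta=\zeta$ gives $\int_\Gamma f\zeta\le C\|\psi\|_1$.

*Uniform estimates.* Let $Z$ be the difference of the second components of the states. By Lemma 2 and (12),
$$\|w\|_\infty+\|\sigma\|_\infty\le C\|\psi\|_2\le C\|f\|_1^{1/2}\|Z\|_\infty^{1/2}. \tag{15}$$
In Model D, the maximum principle gives $Z=\psi\le\lambda Nf+\|\sigma\|_\infty$. Then Lemma 3, (15), and Young's inequality give $\|Z\|_\infty\le C\langle f\rangle$, which proves all claims for this model.

In Model T, (6) gives $\|Z\|_\infty\le\max(\|f\|_\infty,\|\sigma\|_\infty)$. Hence $\|Z\|_\infty\le C\|f\|_\infty$ by (15). This proves the first part of (13), and also $\|\psi\|_2+\|\sigma\|_\infty\le C\langle f\rangle$.

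Now apply the boundary form of (7) to the differences. Its surface term is at most $q\|f\|_\infty$ by (8). If $\Gamma\in C^{1,1/2}$, then $|\omega\cdot n(x)|$ and $|\omega\cdot n(x')|$ are at most $C|x-x'|^{1/2}$, so this term is at most $C\langle f\rangle$ by Lemma 3. The volume term is at most $C\int_\Omega(\psi+\sigma)|x-x'|^{-2}dx'$, since $P$ is bounded. Substitute (7) for $\psi$ and use
$$\int_{\mathbb R^3}|x-\xi|^{-2}|\xi-x'|^{-2}d\xi=C|x-x'|^{-1}.$$
The volume term is then bounded by
$$C\int_\Gamma\frac{f\,d\Gamma}{|x-x'|}+C\int_\Omega\frac{(\psi+\sigma)\,dx'}{|x-x'|}+C\|\sigma\|_\infty\le C\langle f\rangle,$$
by Lemma 3 and the Cauchy–Schwarz inequality. ∎

**Theorem 1.** *Under conditions (i)–(iii), both models have a unique solution $y(u)$ for every $u\in U_{ad}$. It equals $Y(j(u))$, where $j(u)$ is the unique fixed point of $B_u\Lambda$ in $X$ and*
$$B_uh=(1-u/\lambda)h+(u/\lambda)g .$$

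*Proof.* The boundary conditions in (3) and (4) are exactly (11) with $j=B_uh$. The map $B_u:X\to X$ is order-preserving and pointwise non-expansive. By (12), Lemma 1 applies to $B_u\Lambda$. Since $M$ may be enlarged, uniqueness holds among all bounded solutions. ∎

Some heat exchange is necessary once mirrors are admitted. If $\beta\equiv0$ and $u\equiv0$, every constant pair $(t,t^4)$ with $t\ge0$ is a solution.

## 4 Conditions of optimality

Write $h(u)=\Lambda j(u)$. For the minimization problem, define
$$U(h)=\begin{cases}u_+,&h\ge g,\\ u_-,&h<g,\end{cases}\qquad Bh=B_{U(h)}h=\min_{u\in U_{ad}}B_uh ,$$
and the residual
$$r(u)=|j(u)-Bh(u)|=\lambda^{-1}\,|u-U(h(u))|\,|h(u)-g| .$$
For maximization, take $U(h)=u_+$ where $h\le g$ and $U(h)=u_-$ where $h>g$, so that $B$ becomes a maximum. The proofs of Theorem 2, Corollary 1, and Theorem 4 are written for minimization. They carry over on reversing the order.

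**Theorem 2.** *Under conditions (i)–(iii), in both models, there exists a strong minimizing (resp. maximizing) control. The equation $\hat j=B\Lambda\hat j$ has a unique solution in $X$. With $\hat h=\Lambda\hat j$, the following statements about $u\in U_{ad}$ are equivalent:*

*(a) $u$ is strong minimizing (resp. maximizing);*

*(b) $r(u)=0$;*

*(c) $u=U(\hat h)$ a.e. on the set $\{\hat h\ne\theta_b^4\}$.*

*Proof.* Like each $B_u$, the map $B$ is order-preserving and pointwise non-expansive. So Lemma 1 applies to $B\Lambda$ and gives $\hat j$. For any admissible $u$, we have $B\Lambda j(u)=j(u)-r(u)\le j(u)$. By Lemma 1,
$$0\le r(u)\le j(u)-\hat j,\qquad \|j(u)-\hat j\|_1\le C\|r(u)\|_1. \tag{16}$$
In particular, $y(u)\ge\hat y:=Y(\hat j)$. The control $\hat u=U(\hat h)$ satisfies $B_{\hat u}\Lambda\hat j=\hat j$, so $j(\hat u)=\hat j$. Thus $\hat u$ is strong minimizing.

Consequently, (a) means $y(u)=\hat y$, which by (12) is equivalent to $j(u)=\hat j$. By (16), this is equivalent to (b). By Theorem 1, it is also equivalent to $B_u\hat h=B\hat h$, which is (c). ∎

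**Corollary 1.** *For every $u\in U_{ad}$, with $r=r(u)$ and $\hat\varphi$ the optimal mean intensity,*
$$c\|r\|_1\le\|\varphi(u)-\hat\varphi\|_1\le C\|r\|_1,\qquad\|y(u)-\hat y\|_\infty\le C\|r\|_\infty .$$
*In the regular case, also $\|h(u)-\hat h\|_\infty\le C\langle r\rangle$.*

*Proof.* The first claim follows from (12) and (16). Put $f=j(u)-\hat j$. Then $f=r+Bh(u)-B\hat h\le r+h(u)-\hat h$. By (13) and (16),
$$\|f\|_\infty\le\|r\|_\infty+q\|f\|_\infty+C\|r\|_1^{1/2}\|f\|_\infty^{1/2}.$$
Hence $\|f\|_\infty\le C\|r\|_\infty$ and $\langle f\rangle\le C\langle r\rangle$. Apply (13) again. ∎

Next, we show that diffuse reflection cannot be replaced by any other law. Consider a flat wall with inward normal $e_3$. Equip the hemispheres $S_\pm=\{\pm\omega_3>0\}$ with the probability measures $d\mu=4|\omega_3|\,d\omega$. A *reflection law* is a positive linear operator $R:L^1(S_-,\mu)\to L^1(S_+,\mu)$ with
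$$R1=1,\qquad\int R\phi\,d\mu=\int\phi\,d\mu .$$
Lambert's law, used in (3), is $R\phi=\int\phi\,d\mu$. Other examples are specular reflection and its mixtures with Lambert's law.

**Theorem 3.** *Let $\Omega=\{|x|<1,\ x_3>0\}$, and let $R$ be a reflection law other than Lambert's. There are a disc $G$ in the flat part of $\Gamma$, a function $0\le\theta_b\le1$, and $\kappa_0>0$ with the following property. In Model T, replace (3) by*
$$I=ug+(1-u)RI\ \text{ on }G,\quad \tfrac12\le u(x)\le1,\qquad I=g\ \text{ on }\Gamma\setminus G .$$
*If (i), (ii) hold and $\kappa\le\kappa_0$, then every control has a unique state, but no control minimizes or maximizes $\varphi$ at almost all points. In particular, there is no strong optimal control.*

*Proof.* There is a continuous $\phi:\overline{S_-}\to[0,1]$ for which $R\phi$ is not constant. Otherwise, conservation and density would make $R$ Lambert's law. Choose $t\in(0,1)$ such that both sets $\{\pm(R\phi-t)>0\}$ have positive measure. Put $g(x)=\phi(-x)$ on the spherical part of $\Gamma$, and $g=t$ on the flat part. The disc $G$ will be centered at the origin.

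Every ray is reflected at most once, and chords have length at most $2$. Map $I$ to the solution of the transport problem with these boundary conditions and the source $Q$ computed from $I$ and $F(\varphi)$. This map preserves order, and by (5) and Lemma 2 it has $L^1$ Lipschitz constant at most $4\kappa$ on ordered pairs. For $\kappa<1/4$, Lemma 1 gives a unique state, and $0\le I\le1$. Then $|\omega\cdot\nabla I|\le\kappa$, so
$$|I(u)-I^0(u)|\le4\kappa, \tag{17}$$
where $I^0(u)$ is the intensity in vacuum ($\kappa=0$).

In vacuum, the intensity arriving at $x\in G$ is $\phi_x(\omega)=g(x-\tau\omega)$. As $x\to0$, we have $\phi_x\to\phi$ uniformly, and hence $R\phi_x\to R\phi$ in $L^\infty$. For continuous $\eta\ge0$ on $\overline\Omega$, formula (5) gives
$$(\varphi^0(u)-\varphi^0(1),\eta)=\int_G(1-u)K_\eta\,d\Gamma,$$
$$K_\eta(x)=\frac14\int_{S_+}(R\phi_x-t)(\omega)\int_0^{\tau(x,-\omega)}\eta(x+s\omega)\,ds\,d\mu .$$
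Take $\eta_\pm(x)=|x|\chi_\pm(x/|x|)$, where $\chi_\pm\ge0$ are continuous and close in $L^1(\mu)$ to the indicators of $\{\pm(R\phi-t)>0\}$. Then $\pm K_{\eta_\pm}(0)>0$. By continuity at the origin, we can fix $G$ and $\delta>0$ such that $\pm K_{\eta_\pm}\ge\delta$ on $G$.

Put $J_\pm^0(u)=(\varphi^0(u),\eta_\pm)$. For every admissible $u$,
$$[J_+^0(u)-J_+^0(1)]+[J_-^0(u)-J_-^0(\tfrac12)]\ge\delta\int_G\big[(1-u)+(u-\tfrac12)\big]d\Gamma=\tfrac12\delta|G|,$$
and likewise
$$[J_+^0(\tfrac12)-J_+^0(u)]+[J_-^0(1)-J_-^0(u)]\ge\tfrac12\delta|G| .$$
By (17), for small $\kappa$ both sums remain positive, for all $u$, when $J^0_\pm$ is replaced by $J_\pm(u)=(\varphi(u),\eta_\pm)$. Thus no control minimizes both monotone functionals $J_\pm$, and none maximizes both. ∎

## 5 Iterative algorithm for finding the optimal control

We return to Models T and D. Starting from any $u_0\in U_{ad}$, define
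$$y_k=y(u_k),\qquad h_k=h(u_k),\qquad u_{k+1}=U(h_k),\qquad k=0,1,\dots \tag{18}$$
Each step solves the coupled state problem for a fixed control. It therefore costs more than a step of the iteration in [5]. Put $j_k=j(u_k)$ and $e_k=\|h_k-\hat h\|_\infty\le M^4$.

Since $B_{u_{k+1}}\Lambda j_k=Bh_k\le j_k$, Lemma 1 gives $j_{k+1}\le Bh_k\le j_k$. So the states and the functions $h_k$ decrease, and
$$0\le j_{k+1}-\hat j\le Bh_k-B\hat h\le h_k-\hat h .$$
By (12), $\|j_k-\hat j\|_1\le C(1-c)^k$. By (13),
$$e_{k+1}\le qe_k+C(1-c)^{k/2},\qquad \|y_{k+1}-\hat y\|_\infty\le Ce_k .$$
Thus $e_k$ tends to zero geometrically. As $h_k$ decreases to $\hat h$, the definition of $U$ shows that $u_k\to U(\hat h)$ a.e.

Now consider the regular case. For $k\ge1$, the controls $u_k$ and $u_{k+1}$ can differ only on
$$D_k=\{x\in\Gamma:\ h_k<g\le h_{k-1}\}.$$
Hence $r(u_k)$ vanishes outside $D_k$, while on $D_k$ it is at most $g-h_k\le h_{k-1}-\hat h\le e_{k-1}$. Corollary 1 gives
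$$e_k\le C|D_k|^{1/2}e_{k-1}.$$
The sets $D_k$ are pairwise disjoint because $h_k$ decreases, so $\sum_k|D_k|\le|\Gamma|$. The inequality of arithmetic and geometric means then gives $e_k\le M^4(C/k)^{k/2}$. We have proved the following.

**Theorem 4.** *Under conditions (i)–(iii), in both models, the controls (18) converge a.e. to the strong optimal control $U(\hat h)$. The states converge monotonically, and for $k\ge1$,*
$$e_k\le\|y_k-\hat y\|_\infty\le Ce_{k-1}\le C(1-c)^k .$$
*In the regular case,*
$$\sum_{k\ge1}\Big(\frac{e_k}{e_{k-1}}\Big)^2\le C,\qquad \|y_k-\hat y\|_\infty\le\Big(\frac Ck\Big)^{k/2}, \tag{19}$$
*where terms with $e_{k-1}=0$ are omitted. The constants do not depend on $\theta_b$, $u_\pm$, or $u_0$.*

## 6 Examples of slow convergence

We show that Theorem 4 is sharp for the minimization problem. In this section,
$$u_+-u_-\ge\nu\lambda\ \text{ on }\Gamma\ \text{ for a constant }\nu\in(0,1],\qquad u_0=u_+, \tag{20}$$
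and constants may also depend on $\nu$. The wall temperature will be chosen so that each switching of the control triggers the next one.

Say that a set $D\subset\Gamma$ *acts on $D'\subset\Gamma$ with strength $\delta$* if, for every $\theta_b$ as in (iii), all $j,\tilde j\in X$, and all $s\ge0$, the inequality $j-\tilde j\ge s1_D$ implies $\Lambda j-\Lambda\tilde j\ge\delta s$ on $D'$.

**Lemma 5.** *Let $G_*,G_0,G_1,\dots$ be disjoint subsets of $\Gamma$ of positive area. Suppose that $G_*$ acts on $G=\bigcup_{k\ge0}G_k$ with strength $\delta_*\in(0,1]$, and that $G_k$ acts on $G_{k+1}$ with strength $\delta_k\in(0,1]$. Put $s_0=\nu\delta_*M^4$ and $s_{k+1}=\nu\delta_ks_k$. Then there is $\theta_b$ satisfying (iii) for which*
$$e_k\ge s_{k+1},\qquad r(u_k)\le s_k1_{G_k},\qquad k\ge0 .$$

*Proof.* Define $u_k=u_-$ on $G_0\cup\dots\cup G_{k-1}$ and $u_k=u_+$ elsewhere. For $g\in X$ vanishing outside $G$, let $j_k[g]$ and $h_k[g]$ correspond to the control $u_k$ and to $\theta_b=g^{1/4}$. They are non-decreasing in $g$, by Lemmas 1 and 4.

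On $G_*$ we have $j_k[g]\le(1-\nu)M^4$. Comparison with $j\equiv M^4$ gives $h_k[g]\le M^4-s_0$ on $G$. Therefore
$$g\mapsto\sum_k1_{G_k}(h_k[g]+s_k)$$
is an order-preserving map of the complete lattice $\{0\le g\le M^41_G\}\subset L^\infty(\Gamma)$ into itself. By Tarski's theorem [12], it has a fixed point. Fix this $g$, so that $g=h_k+s_k$ on $G_k$.

We have
$$B_{u_{k+1}}h_k=j_k-\lambda^{-1}(u_+-u_-)s_k1_{G_k}. \tag{21}$$
By Lemma 1, $j_{k+1}\le j_k-\nu s_k1_{G_k}$. Hence $h_{k+1}\le h_k$ on $\Gamma$, and $h_k\ge h_{k+1}+s_{k+1}=g$ on $G_{k+1}$. It follows that $h_k<g$ on $G_0\cup\dots\cup G_k$ and $h_k\ge g$ elsewhere. Thus $U(h_k)=u_{k+1}$, so these controls are the iterates (18). Finally, $e_k\ge\|h_k-h_{k+1}\|_\infty\ge s_{k+1}$, and (21) gives the bound on the residual. ∎

**Lemma 6.** *Consider Model D, or Model T with $\kappa_s\operatorname{ess\,inf}P>0$. There is $d_0>0$ such that, if $\operatorname{diam}(D\cup D')\le d\le d_0$, then $D$ acts on $D'$ with strength $c|D|/d-C|D|^{3/4}$.*

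*Proof.* Let $f=j-\tilde j\ge s1_D$. In Model T, choose one cone $\mathcal C$ for all points of $D\cup D'$. For small $d_0$, there is a ball of radius $d$ that lies in all the cones $x+\mathcal C$, $x\in D\cup D'$, within distance $Cd$ of their vertices. The surface term of (7) gives $\psi\ge cs|D|/d^2$ in this ball. The difference of the sources $Q$ is at least $c\psi$. So the volume term in the boundary form of (7) gives $\Lambda j-\Lambda\tilde j\ge cs|D|/d$ on $D'$.

In Model D, (14) and the maximum principle give $\psi\ge\lambda sz$, where $z\geq0$ solves the Robin problem $z=N(1_D-\lambda z|_\Gamma)$. Since $z\le N1_D$, Lemma 3 yields
$$z\ge N1_D-\lambda N\big((N1_D)|_\Gamma\big)\ge N1_D-C|D|^{3/4}.$$
The Neumann heat kernel of a bounded Lipschitz domain in $\mathbb R^3$ is at least $ct^{-3/2}\exp(-C|x-x'|^2/t)$ for $0<t\le1$; see [13, 14]. Integration in time shows that the Neumann Green function of $\kappa_a-\alpha\Delta$ is at least $c/|x-x'|$. Hence $N1_D(x)\ge c\int_D|x-x'|^{-1}d\Gamma$ in $\Omega$. This is at least $c|D|/d$ within distance $d$ of $D'$, so the same bound holds for the trace on $D'$. ∎

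**Theorem 5.** *Assume (20), and consider the minimization problem.*

*(a) Take Model D in any bounded Lipschitz domain, or Model T with $\Gamma\in C^{1,1/2}$ and $\kappa_s\operatorname{ess\,inf}P>0$. A positive non-increasing sequence $(\rho_k)$ is square summable if and only if there is $\theta_b$ satisfying (iii) such that all $e_k$ are positive and*
$$e_k/e_{k-1}\ge\rho_k\quad\text{for all large }k .$$
*Moreover, for each $k\ge1$ there is $\theta_b$ satisfying (iii) with $e_k\ge(c/k)^{k/2}$.*

*(b) For Model T in the cube $(0,1)^3$, there is $\theta_b$ satisfying (iii) with $e_k\ge c^{k+1}$ for all $k$.*

*Proof.* (a) The "if" part follows from (19). For the other claims, use Hilbert's curve [15]. It is $1/2$-Hölder, and it maps non-overlapping intervals to sets that overlap in null sets and whose areas equal the lengths of the intervals. Composing it with a bi-Lipschitz chart gives $\mathcal H:[0,1]\to\Gamma$ such that, for all intervals $J$,
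$$c|J|\le|\mathcal H(J)|\le C|J|,\qquad\operatorname{diam}\mathcal H(J)\le C|J|^{1/2}.$$

Fix a small $t>0$. Let $J_0,J_1,\dots$ be consecutive intervals in $[0,t]$ with positive non-increasing lengths $\ell_k$. Put $G_k=\mathcal H(J_k)$ and $G_*=\mathcal H([t,2t])$, and remove null sets to make these sets disjoint. By Lemma 6, if $t$ is small enough, Lemma 5 applies with $\delta_k=c_1\ell_k^{1/2}$ and $\delta_*=c_1t^{1/2}$. Together with Corollary 1, it gives
$$e_{k-1}\le Cs_{k-1}\ell_{k-1}^{1/2}\le Cs_k,\qquad e_k\ge s_{k+1}=\nu c_1\ell_k^{1/2}s_k .$$
Thus $e_k/e_{k-1}\ge c_2\ell_k^{1/2}$, where $c_2$ does not depend on the lengths.

Given a square summable $(\rho_k)$, take $\ell_0=\ell$ and $\ell_k=\min(\ell,\rho_k^2/c_2^2)$ for $k\geq1$, with $\ell>0$ so small that $\sum\ell_k\le t$. This proves the "only if" part.

For a fixed $k$, take instead $\ell_0=\dots=\ell_k=t/(2k+2)$, and halve the length at each later step. Then
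$$e_k\ge s_0(\nu c_1)^{k+1}\Big(\frac t{2k+2}\Big)^{(k+1)/2}\ge\Big(\frac ck\Big)^{k/2}.$$

(b) Put $\Sigma(x)=\frac12(x_1,x_3,x_2)$ and
$$G_0=(\tfrac14,\tfrac12)^2\times\{0\},\qquad G_k=\Sigma^kG_0,\qquad G_*=\{1\}\times(\tfrac12,1)^2 .$$
The squares $G_k$ are disjoint, have area $4^{-k-2}$, and lie alternately on two adjacent faces. For $x\in G_{k+1}$ and $x'\in G_k$, we have $|x-x'|\le2^{-k}$, and both $|\omega\cdot n(x)|$ and $|\omega\cdot n(x')|$ are at least $1/8$. By the surface term in the boundary form of (7), $G_k$ acts on $G_{k+1}$ with a positive strength independent of $k$. For $x\in G$ and $x'\in G_*$, both cosines are at least $1/(2\sqrt3)$, so $G_*$ acts on $G$ with a positive strength. Apply Lemma 5. ∎

In the setting of Theorem 5(a), the number of steps needed to reach $\|y_k-\hat y\|_\infty\le\varepsilon$ for the worst wall temperature is therefore
$$(2+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)},\qquad\varepsilon\to0 .$$
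For the exact model in a cube, it is of order $\ln(1/\varepsilon)$.

## 7 Conclusion

Strong optimal controls exist for the exact gray transfer equation as well as for its diffusion approximation, and they persist when perfect mirrors are allowed. Their existence rests on the fact that a Lambertian wall responds to incoming radiation through a single number at each point. Under any other reflection law of the class considered, two monotone objectives can require opposite coatings of the same piece of wall.

The two models differ in how quickly policy iteration finds these controls. The diffusion model gives the rate (19) in every Lipschitz domain, whereas direct exchange of radiation across an edge can make the convergence in the exact model only geometric. The lower bounds concern algorithm (18) and measurable wall temperatures. Smooth wall temperatures and frequency-dependent media remain to be examined.

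## References

1. Modest, M.F.: Radiative Heat Transfer, 2nd edn. Academic Press (2003)
2. Kovtanyuk, A.E., Chebotarev, A.Yu., Botkin, N.D., Hoffmann, K.-H.: Unique solvability of a steady-state complex heat transfer model. Commun. Nonlinear Sci. Numer. Simul. 20, 776–784 (2015)
3. Amosov, A.A.: Stationary problem of complex heat transfer in a system of semitransparent bodies with boundary conditions of diffuse reflection and refraction of radiation. Comput. Math. Math. Phys. 57 (2017)
4. Kovtanyuk, A.E., Chebotarev, A.Yu., Botkin, N.D., Hoffmann, K.-H.: Theoretical analysis of an optimal control problem of conductive-convective-radiative heat transfer. J. Math. Anal. Appl. 412, 520–528 (2014)
5. Chebotarev, A.Yu., Kovtanyuk, A.E., Botkin, N.D., Hoffmann, K.-H.: Strong optimal controls in a steady-state problem of complex heat transfer. In: System Modeling and Optimization (CSMO 2015). Springer (2016)
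6. Grenkin, G.V., Chebotarev, A.Yu.: Control of complex heat transfer on producing extremal fields. Zh. Vychisl. Mat. Mat. Fiz. 56(10), 1725–1732 (2016)
7. Howard, R.A.: Dynamic Programming and Markov Processes. MIT Press (1960)
8. Ito, K., Reisinger, C., Zhang, Y.: A neural network based policy iteration algorithm with global $H^2$-superlinear convergence for stochastic games on domains. arXiv:1906.02304 (2019)
9. Ulbrich, M.: Semismooth Newton methods for operator equations in function spaces. SIAM J. Optim. 13, 805–841 (2003)
10. Crandall, M.G., Tartar, L.: Some relations between nonexpansive and order preserving mappings. Proc. Amer. Math. Soc. 78, 385–390 (1980)
11. Kinderlehrer, D., Stampacchia, G.: An Introduction to Variational Inequalities and Their Applications. Academic Press (1980)
12. Tarski, A.: A lattice-theoretical fixpoint theorem and its applications. Pacific J. Math. 5, 285–309 (1955)
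13. Bass, R.F., Hsu, P.: Some potential theory for reflecting Brownian motion in Hölder and Lipschitz domains. Ann. Probab. 19, 486–508 (1991)
14. Gyrya, P., Saloff-Coste, L.: Neumann and Dirichlet Heat Kernels in Inner Uniform Domains. Astérisque 336 (2011)
15. Sagan, H.: Space-Filling Curves. Springer (1994)
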